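# The Length of the Secondary Plateau in Two-Layer Neural Networks: Sharp Time Scales and Single-Neuron Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under small initialization, the loss of a two-layer network of width $m$ passes through an initial plateau, an initial descent and a secondary plateau. Chen, Luo and Wang showed that the secondary plateau outlasts every multiple of $\log m$, and explained its end heuristically. We prove, under their assumptions, that it lasts at least $cm/\log m$, and that this order is optimal. We then determine when and how it ends. A cubic form built from the target distinguishes three cases. In the first two, the exit time is asymptotic to an explicit multiple of $m/\log m$ and of $m/\sqrt{\log m}$, respectively. Its fluctuations are Gumbel, and a single neuron lowers the loss by an amount independent of $m$. In the third, the plateau lasts at least $cm$. All three cases occur for the tanh activation.

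## 1 Introduction

Training curves of neural networks often alternate between long flat stretches and short drops. To understand a flat stretch, one needs to know how long it lasts and which parameters end it.

For small initialization, the first plateau is governed by the linearization at the origin. The neurons condense onto one direction and then grow until the network fits the linear part of the target. Chen, Luo and Wang [1] analyzed these stages and showed that a second, longer plateau follows. Their estimates stop at logarithmic times, before the nonlinearity of the activation has had any effect.

This paper follows the gradient flow up to times that are almost linear in the width. On the secondary plateau, most neurons barely move. They keep the linear fit in place and exert a common force on the few neurons in the tail of the initialization. The fate of these few neurons is decided by an ordinary differential equation in the input space.

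## 2 Main Results and Related Works

### 2.1 Main results

We study gradient flow for $f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x)$ with independent $N(0,m^{-2\alpha})$ initial weights, where $\alpha>\frac12$. Let $R_*$ be the loss of the best linear predictor. The main theorems of [1] locate the descent at time $(\alpha-\frac12+o(1))\log m$, and show that the secondary plateau persists up to a time $T$ with $T/\log m\to\infty$. We measure the end of this plateau by
$$T_{\rm sp}=\inf\{t: R(\theta(t))\le R_*-\varepsilon\},$$
where $\varepsilon>0$ is small and independent of $m$.

- **Initial plateau and descent** (informal statement of Theorem 1). *Up to a polynomially small error, the loss is $R_*+\frac12(1+e^{2(t-T_c)})^{-2}$, where $T_c=\frac12\log(2m^{2\alpha-1}-1)$.* This fixes the descent time up to an additive $o(1)$.

- **Long plateau** (informal statement of Theorem 2). *For every target, the loss then stays within $O(1/m)$ of $R_*$ until time $cm/\log m$.*

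- **Departure** (informal statement of Theorem 3). *In three cases determined by the cubic moments of the nonlinear part of the target,*
$$\text{(I)}\ \ T_{\rm sp}\sim\frac{\tau_1}{2}\frac{m}{\log m},\qquad \text{(II)}\ \ T_{\rm sp}\sim\frac{\sqrt3\,\tau_2}{2}\frac{m}{\sqrt{\log m}},\qquad \text{(III)}\ \ T_{\rm sp}\ge cm .$$
*In Cases I and II, exactly one neuron has left the neighborhood of the origin at time $T_{\rm sp}$, and $T_{\rm sp}$ has Gumbel fluctuations.*

The constants $\tau_1,\tau_2$ do not depend on $\alpha$ or $\varepsilon$. Theorem 3 is the main result.

### 2.2 Related works

- **Early stage analysis.** Initial condensation is studied in [1, 2], and the logistic profile of linear networks goes back to Saxe, McClelland and Ganguli [3]. Theorem 1 is a quantitative version of these results. Rawal and DeWeese [4] obtain the order of the *first* escape time for deep nonlinear networks, using an approximate form of the balance law of [5]. We use a balance law of the same kind, adapted to a cubic term.

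- **Later stage analysis.** Kumar and Haupt [6] describe escape in homogeneous networks through maximizers of a correlation function. Kunin et al. [7] describe small-initialization training as a succession of neuron activations. Ren, Nichani, Wu and Lee [8] show that the largest initial overlaps set the transition times in a teacher–student model. The idea of a race among neurons, which we use in Case I, is present in these works. Berthier, Montanari and Zhou [9] and Gerbelot and Mourrat [10] study successive time scales in an infinitely wide single-index model. In [10], a small fraction of neurons grows while the others preserve what has been learned. Wang and Yang [11] find random training times caused by finite-width sampling in a tuned tanh network.

To our knowledge, no earlier work determines the length of the secondary plateau of [1], or identifies the scale $m/\sqrt{\log m}$.

Section 3 sets up the problem. Section 4 treats the first two stages, and Section 5 treats the secondary plateau. The appendices contain Taylor expansions and Gaussian estimates.

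## 3 Preliminaries

### 3.1 Notation

We write $\theta_k=(a_k,w_k)$, $\langle h\rangle=\frac1m\sum_k h_k$ and $[w]=\sqrt{1+|w|^2}$. The input dimension $d$ is fixed. Positive constants $c,C,\gamma$ do not depend on $m$ and may change from line to line. "With high probability" means with probability tending to one as $m\to\infty$.

### 3.2 Problem formulation

Let $R(\theta)=\frac12\mathbb E_{x\sim\rho}(f_\theta(x)-f(x))^2$ and $\dot\theta=-\nabla R(\theta)$. The initialization is $\theta_k(0)=m^{-\alpha}g_k$, with independent $g_k\sim N(0,I_{d+1})$ and $\alpha>\frac12$.

**Assumption 1.** The probability measure $\rho$ has compact support, $\mathbb E[xx^\top]=I$, $f\in L^2(\rho)$, and $\beta=\mathbb E[f(x)x]$ is a unit vector.

**Assumption 2.** We have $\sigma(0)=\sigma''(0)=0$ and $\sigma'(0)=1$, and $\sigma'''$ exists and is locally bounded.

The assumptions of [1] imply these, with $\beta=e_1$. The flow exists for all times, since $|\theta(t)-\theta(0)|^2\le tR(\theta(0))$. Put
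$$r=f-\beta\cdot x,\qquad R_*=\tfrac12\mathbb E r^2,\qquad \varphi(w)=\tfrac16\sigma'''(0)\,\mathbb E[r(x)(w\cdot x)^3],\qquad F(a,w)=a\varphi(w).$$
The variables $z_k=(1,\beta)\cdot g_k/\sqrt2$ are independent standard Gaussians. We also use
$$\ell=\mathbb E[(f-f_\theta)x],\qquad q=\max_k|\theta_k|,\qquad Q=\sum_k|\theta_k|^4,$$
$$G=\sum_k(a_k^2I+w_kw_k^\top),\qquad V=\sum_k\big(a_k^2\nabla\varphi(w_k)+\varphi(w_k)w_k\big),$$
and the symmetric linear map $\mathcal L(\ell)(a,w)=(\ell\cdot w,\,a\ell)$.

Throughout, we work on the high-probability event of Lemma 4 in Appendix B. On it, $|\ell|^2\le2R\le C$ at all times.

**Lemma 1 (Expansion of the dynamics).** *Suppose $q,Q\le1$.*

*(a) We have $\ell=\beta-\sum_ka_kw_k+O(Q)$ and*
$$\dot\theta_k=\mathcal L(\ell)\theta_k+O(|\theta_k|^3),\qquad \dot\ell=-G\ell+O(Q),\qquad R=R_*+\tfrac12|\ell|^2+O(Q).$$

*(b) If $\sigma\in C^4$ and $e=q+|\ell|+Q$, then*
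$$\dot a_k=\ell\cdot w_k+\varphi(w_k)+O(e|w_k|^3),\qquad \dot w_k=a_k\big(\ell+\nabla\varphi(w_k)+O(e|w_k|^2)\big),$$
$$\dot\ell=-G\ell-V+O(eQ),\qquad R=R_*+\tfrac12|\ell|^2-\sum_kF(\theta_k)+O(eQ).$$

The proof is in Appendix A.

### 3.3 Separation of time scales: an intuitive discussion

After the descent, $\theta_k\approx m^{-1/2}z_k(1,\beta)$. The linear residual $\ell$ relaxes quickly to $-G^{-1}V\approx\lambda_0/m$, where
$$\lambda_0=3\big(\varphi(\beta)\beta-\nabla\varphi(\beta)\big).$$
In the variables $(A,W)=\sqrt m\,(a,w)$ and $s\approx t/m$, each neuron ascends $A(\lambda_0\cdot W+\varphi(W))$. The largest neuron has $|z_k|\approx\sqrt{2\log m}$, so at first it feels only $\varphi$.

If the ascent of $\varphi$ explodes, it does so at $s\asymp z_k^{-2}$. Otherwise $W$ collapses to size $O(1)$ while $A$ stays of order $|z_k|$. The force $\lambda_0$ then matters, and it may push $W$ into an explosive direction at $s\asymp|z_k|^{-1}$. If it traps $W$ instead, no neuron escapes before $s\asymp1$.

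## 4 Initial Plateau and Initial Descent Stages

Let $T_c=\frac12\log(2m^{2\alpha-1}-1)$ and $P(t)=(1+e^{-2(t-T_c)})^{-1}$. Then $\dot P=2P(1-P)$ and $P(0)=\frac12m^{1-2\alpha}$.

**Theorem 1 (Profile of the first two stages).** *There are $c_1,\gamma>0$ such that, with $t_1=T_c+c_1\log m$ and with high probability,*
$$\ell=(1-P)\beta+O(m^{-\gamma}),\qquad R=R_*+\tfrac12(1-P)^2+O(m^{-\gamma})\qquad\text{on }[0,t_1].$$
*Moreover, at $t=t_1$ and uniformly in $k$,*
$$\sqrt m\,\theta_k=z_k(1,\beta)+O(m^{-\gamma}).\tag{1}$$

*Proof.* Put $\hat\theta_k=\sqrt{m/P}\,\theta_k$, so that $\hat\theta_k(0)=\sqrt2g_k$. By Lemma 1(a),
$$\frac{d\hat\theta_k}{dt}=(1-P)(\mathcal L(\beta)-I)\hat\theta_k+O\big((|\ell-(1-P)\beta|+q^2)|\hat\theta_k|\big).$$
Let $Y_k$ solve this equation without the error term, with the same initial value. The symmetric map $\mathcal L(\beta)-I$ vanishes on $(1,\beta)$ and is at most $-I$ on the orthogonal complement. Hence
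$$|Y_k-z_k(1,\beta)|\le\sqrt2\,|g_k|\sqrt{P(0)/P}.$$

Let $H=\max_k|\hat\theta_k-Y_k|/(1+|g_k|)$. While $H\le1$, we have $q^2+Q\le Cm^{-1}\log m$ and
$$\sum_ka_kw_k=P\Big(\langle z^2\rangle\beta+O\big(H+\sqrt{P(0)/P}\big)\Big).$$
Thus $|\ell-(1-P)\beta|\le C(PH+m^{-\gamma_0})$, where $\gamma_0=\min\{\alpha-\frac12,\frac13\}$. The linear flow does not increase norms, so
$$H(t)\le C\int_0^t(PH+m^{-\gamma_0})\,dt'.$$
Since $\int_0^tP\le1+(t-T_c)_+$, Gronwall's inequality gives $H\le m^{-\gamma_0/2}$ on $[0,t_1]$ when $c_1$ is small. Finally, $1-P(t_1)\le m^{-2c_1}$. The assertions follow from these bounds and Lemma 1(a). ∎

## 5 Secondary Plateau Stage

### 5.1 Long plateau

Set
$$t_2=t_1+4\log m,\qquad s=\frac{t-t_2}{m},\qquad \Theta_k=(A_k,W_k)=\sqrt m\,\theta_k,\qquad M=(\log m)^2.$$
A prime on a function of $s$ denotes $d/ds$.

**Theorem 2 (Long plateau).** *Under Assumptions 1 and 2, with high probability,*
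$$|R(\theta(t))-R_*|\le C/m\qquad\text{for }t_2\le t\le cm/\log m.$$

*Proof.* Fix $C_0\ge10^4$. Let $\bar t$ be the first time after $t_1$ at which one of the conditions
$$\max_k|\Theta_k|<M,\qquad\langle|\Theta|^6\rangle<C_0,\qquad\langle A^2\rangle>\tfrac12\tag{2}$$
fails, and let $\bar s=(\bar t-t_2)/m$. By (1), at time $t_1$ we have $\langle|\Theta|^6\rangle=120+o(1)$ and $\langle A^2\rangle=1+o(1)$.

On $[t_1,\bar t]$ we have $Q\le C/m$ and $G\succeq\frac12I$. Lemma 1(a) gives
$$|\ell(t)|\le Cm^{-\gamma}e^{-(t-t_1)/2}+C/m.\tag{3}$$
Each neuron therefore changes by a relative amount $O(m^{-\gamma})$ during $[t_1,t_2]$. Hence $\bar t>t_2$, and (1) holds at $t_2$.

For $0\le s\le\bar s$, (3) and Lemma 1(a) give
$$|\ell|+|R-R_*|\le C/m,\qquad|\Theta_k'|\le C(1+|\Theta_k|^2)|\Theta_k|.\tag{4}$$
In particular, empirical moments of degree two or four have bounded derivatives, and
$$|\Theta_k(s)|\le2|\Theta_k(0)|\qquad\text{for }s\le\min\{\bar s,\ c/(1+z_k^2)\}.\tag{5}$$
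Since $\max_kz_k^2\le C\log m$ and $2^6\cdot121<C_0$, none of the conditions (2) can fail for $s\le c/\log m$. Now apply (4). ∎

### 5.2 Departure from the plateau

Call a unit vector $\omega$ a *peak* if it is a nondegenerate local maximum of $\varphi$ on the unit sphere. This means that
$$\nabla\varphi(\omega)=3\varphi(\omega)\omega,\qquad\nabla^2\varphi(\omega)-3\varphi(\omega)I\prec0\ \text{ on }\omega^\perp.$$
For $d=1$, both $\pm1$ are peaks.

**Assumption 3.** We have $\sigma\in C^4$, and the gradient ascent of $\varphi$ on the sphere, started at $\beta$, converges to a peak $\omega$ with $\varphi(\omega)\ne0$.

**Remark 1.** The condition on $\varphi$ holds for almost every pair $(\varphi,\beta)$. For each unit vector $y$, the linear map $\varphi\mapsto\nabla\varphi(y)$ is onto. By parametric transversality, almost every cubic form is therefore a Morse function on the sphere with no critical value zero. For such a form, almost every starting point flows to a peak.

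Let $v$ solve $v_u=\nabla\varphi(v)$ with $v(0)=\beta$. In the time $\int|v|\,du$, the direction $y=v/|v|$ follows the spherical ascent, and $\log|v|$ has derivative $3\varphi(y)$.

If $\varphi(\omega)>0$, then $v$ blows up at a finite time $u_*$. If $\varphi(\omega)<0$, then $v$ is global, and $(1/|v|)_u=-3\varphi(y)$ gives
$$uv(u)\to p:=\frac{\omega}{3|\varphi(\omega)|}.$$
In the latter case, Lemma 3 below shows that there is a unique maximal solution of
$$\Gamma_u=\lambda_0+\nabla\varphi(\Gamma),\qquad u\Gamma(u)\to p\ \text{ as }u\downarrow0.\tag{6}$$
We distinguish three cases.

- **Case I.** $\varphi(\omega)>0$. Put $\tau_1=\int_0^{u_*}\sqrt{3/(2+|v|^2)}\,du$, and set $\nu=1$ and $\tau_*=\tau_1$.
- **Case II.** $\varphi(\omega)<0$, and $\Gamma$ blows up at a finite time $\tau_2$, with $\Gamma/|\Gamma|$ converging to a peak at which $\varphi>0$. Set $\nu=\frac12$ and $\tau_*=\sqrt{3/2}\,\tau_2$.
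- **Case III.** $\varphi(\omega)<0$, and $\Gamma$ converges to a nondegenerate local maximum of $\lambda_0\cdot w+\varphi(w)$.

**Theorem 3 (End of the secondary plateau).** *Let Assumptions 1–3 hold.*

*(i) In Cases I and II, there are $\varepsilon_0>0$ and deterministic times*
$$t_m=(1+o(1))\,\frac{\tau_*\,m}{(2\log m)^\nu}$$
*such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$ and every $x\in\mathbb R$,*
$$\mathbb P\left(\frac{\log m}{\nu}\Big(1-\frac{T_{\rm sp}}{t_m}\Big)\le x\right)\longrightarrow\exp(-e^{-x}).$$

*(ii) In Cases I and II, with high probability, $|R-R_*|\le C/m$ on $[t_2,\ T_{\rm sp}-Cm(\log m)^{-4}]$. At time $T_{\rm sp}$, the neuron with the largest $|z_k|$ has norm at least $c\varepsilon^{1/4}$, and every other neuron has norm at most $Cm^{-1/2}(\log m)^{5/4}$.*

*(iii) If $\varphi(\omega)<0$, then with high probability $|R-R_*|\le C/m$ on $[t_2,\ cm/\sqrt{\log m}]$. In Case III this holds on $[t_2,\ cm]$.*

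The proof reduces the flow to single-neuron equations, compares the explosion times of different neurons, and then follows the first neuron to explode.

### 5.3 The slow dynamics

Put $s_*=(\log m)^{-1/3}$ and
$$\lambda=-mG^{-1}V=-\langle A^2I+WW^\top\rangle^{-1}\langle A^2\nabla\varphi(W)+\varphi(W)W\rangle.$$

**Proposition 1 (Reduction to single neurons).** *Let $\sigma\in C^4$. On $[0,\bar s]$ we have $|\lambda(s)-\lambda_0|\le C(s+m^{-\gamma})$ and*
$$A_k'=\lambda\cdot W_k+\varphi(W_k)+O(m^{-\gamma}),\qquad W_k'=A_k\big(\lambda+\nabla\varphi(W_k)+O(m^{-\gamma})\big).\tag{7}$$
*If $\bar s\le s_*$, then $\max_k|\Theta_k(\bar s)|=M$. There is a deterministic polynomial $\Lambda$, independent of $m$, such that $\Lambda(0)=\lambda_0$ and*
$$|\lambda(s)-\Lambda(s)|\le(\log m)^{-13}\qquad\text{on }[0,\min\{\bar s,s_*\}].$$

*Proof.* On $[t_1,\bar t]$ we have $e=O(m^{-\gamma})$ and $|\frac d{dt}(G^{-1}V)|\le C(|\ell|+q^2)Q$. By Lemma 1(b), the vector $\tilde\ell=\ell+G^{-1}V$ satisfies
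$$\frac{d\tilde\ell}{dt}=-G\tilde\ell+O(m^{-1-\gamma}).$$
Hence $m\ell=\lambda+O(m^{-\gamma})$ from time $t_2$ on. Rescaling Lemma 1(b) gives (7).

By (1) and $\mathbb Ez_k^4=3$, the value $\lambda(0)$ is within $O(m^{-\gamma})$ of
$$-3(I+\beta\beta^\top)^{-1}\big(\nabla\varphi(\beta)+\varphi(\beta)\beta\big)=\lambda_0.$$
Here we used $(I+\beta\beta^\top)^{-1}=I-\frac12\beta\beta^\top$ and $\beta\cdot\nabla\varphi(\beta)=3\varphi(\beta)$. Also $|\lambda'|\le C$, by (2) and (4).

Now let $s\le\min\{\bar s,s_*\}$. The bound (5) covers all neurons with $|z_k|\le(\log m)^{1/8}$. By Lemma 4, the others contribute at most $M^j\exp(-\frac14(\log m)^{1/4})=o(1)$ to a moment of degree $j$. So all moments of degree at most $100$ are bounded, and only the first condition in (2) can fail.

Consider polynomials $g$ in the empirical moments of $\Theta$ and in $1/\det G$. By (7), each satisfies $g'=\mathcal Dg+O(m^{-\gamma})$. Here $\mathcal Dg$ is the function of the same kind obtained by dropping the errors in (7), and it involves moments of degree at most two higher.

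Apply this $42$ times to the entries of $\lambda$. The functions that arise involve moments of degree at most $88$, so they are bounded. By (1) and Lemma 4, their values at $s=0$ are within $O(m^{-\gamma})$ of deterministic constants. Taylor's formula gives $\lambda=\Lambda+O(s_*^{42}+m^{-\gamma})$, as required. ∎

The equations (7) are invariant under $\Theta_k\mapsto-\Theta_k$, so we may treat each neuron as if $z=z_k>0$. While $A>0$, introduce
$$u=\int A\,ds,\qquad b=A^2-\tfrac13(2z^2+|W|^2).$$
Since $W\cdot\nabla\varphi(W)=3\varphi(W)$, the cubic terms cancel in $b_u$. For $s\le\min\{\bar s,s_*\}$ we obtain
$$\begin{gathered}W_u=\mu+\nabla\varphi(W),\qquad\mu=\Lambda(s)+\xi_1,\qquad b_u=\tfrac43\Lambda(s)\cdot W+\xi_2,\\ s_u=1/A,\qquad A^2=\tfrac13(2z^2+|W|^2)+b.\end{gathered}\tag{8}$$

A *$z$-orbit* is a maximal solution of (8) with $A>0$ and $s(0)=0$, such that $|\xi_1|$, $|\xi_2|$, $|b(0)|$ and $|W(0)-z\beta|$ are at most $z^{-10}$. Its *lifetime* $S$ is the supremum of $s$. Every neuron with $|z_k|>(\log m)^{1/8}$ defines a $|z_k|$-orbit, once we continue it beyond $\min\{\bar s,s_*\}$ with $\xi_1=\xi_2=0$.

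### 5.4 Orbits of a large neuron

The first lemma controls an orbit on its way to infinity. It uses the classical Poincaré compactification.

**Lemma 2 (Stability of explosion).** *Let $\bar w$ solve $\bar w_u=\mu_0+\nabla\varphi(\bar w)$ from time $u_1$, with $\mu_0$ constant. Suppose it blows up in the direction of a peak $\omega_+$ with $\varphi(\omega_+)>0$. Consider solutions of $w_u=\mu(u)+\nabla\varphi(w)$ for which $|w(u_1)-\bar w(u_1)|+\sup|\mu-\mu_0|$ is sufficiently small.*

*Each such solution blows up at a time $\tau\le C$, satisfies $[w]\asymp(\tau-u)^{-1}$, and has $\varphi(w)\ge c|w|^3$ whenever $|w|\ge C$. Any two such solutions admit an increasing matching $u\mapsto\tilde u$ of their intervals of existence for which*
$$\Big|\frac{d\tilde u}{du}-1\Big|+\frac{|\tilde w(\tilde u)-w(u)|}{[w(u)]}\le C\delta,\qquad\delta=|\tilde w(u_1)-w(u_1)|+\sup_u|\tilde\mu(\tilde u)-\mu(u)|.$$

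*Proof.* Put $y=w/[w]$, $\varrho=1/[w]$ and $\varsigma=\int_{u_1}^u[w]$. The point $(y,\varrho)$ lies on the unit sphere of $\mathbb R^{d+1}$ and solves
$$y_\varsigma=J-(y\cdot J)y,\qquad\varrho_\varsigma=-(y\cdot J)\varrho,\qquad J=\nabla\varphi(y)+\varrho^2\mu.$$
For every $\mu$, the point $(\omega_+,0)$ is an equilibrium. Its linearization is symmetric and negative definite, with blocks $(\nabla^2\varphi(\omega_+)-3\varphi(\omega_+)I)|_{\omega_+^\perp}$ and $-3\varphi(\omega_+)$. So, in a tangent chart, the flow is contracting on a small invariant ball, uniformly for bounded $\mu$.

The reference solution enters the interior of this ball at a finite $\varsigma$. By Gronwall's inequality, so do all nearby solutions. Inside the ball, $y\cdot J\asymp1$, so $\varrho$ decays exponentially and $\tau-u=\int_\varsigma^\infty\varrho\asymp\varrho$. Before entry, $\varrho$ is bounded below. This proves the assertions about one solution.

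Match two solutions at equal $\varsigma$. The forcing enters with the exponentially decaying factor $\varrho^2$. Gronwall's inequality before entry and contraction after it therefore give
$$|y-\tilde y|+|\varrho-\tilde\varrho|\le C\delta e^{-c\varsigma}.$$
Integrating $(\log\varrho)_\varsigma=-y\cdot J$ then gives $\tilde\varrho/\varrho=1+O(\delta)$. The claim follows from $du=\varrho\,d\varsigma$ and $w=y/\varrho$. ∎

The second lemma controls an orbit arriving from infinity.

**Lemma 3 (Collapse).** *Suppose $\varphi(\omega)<0$. Then (6) has a unique maximal solution, and there are $\kappa\in(0,1)$ and $u_1>0$ with the following property. Let $z$ be large, and let $W_u=\mu+\nabla\varphi(W)$ with $|W(0)-z\beta|\le1$ and $|\mu-\lambda_0|\le1$. Then*
$$|W(u)|\le\frac{Cz}{1+zu}\ \text{ on }[0,u_1],\qquad|W(u_1)-\Gamma(u_1)|\le C\big(z^{-\kappa}+\sup|\mu-\lambda_0|\big).$$
*If $\tilde W$ is a second such solution, with parameter $\tilde z\in[z,2z]$, then on $[0,u_1]$*
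$$|W-\tilde W|\le C|W(0)-\tilde W(0)|(1+zu)^{-1-\kappa}+C\sup|\mu-\tilde\mu|.$$

*Proof.* The function $X=uW$ solves
$$uX_u=X+\nabla\varphi(X)+u^2\mu.$$
We have $\nabla\varphi(p)=-p$. The matrix $\nabla^2\varphi(p)$ has eigenvalue $-2$ along $\omega$, and is less than $-I$ on $\omega^\perp$ because $\omega$ is a peak. Hence $I+\nabla^2\varphi\preceq-\kappa I$ on a ball $\mathcal B$ centered at $p$, for some $\kappa\in(0,1)$.

For small $u_1$, this ball is forward invariant on $(0,u_1]$. Two solutions inside it satisfy
$$|X-\tilde X|(u)\le(u_0/u)^\kappa|X-\tilde X|(u_0)+u^2\sup|\mu-\tilde\mu|\qquad(u_0\le u\le u_1).\tag{9}$$
For $\mu=\lambda_0$, the solutions with $X(u_0)=p$ therefore converge as $u_0\downarrow0$. Comparison with the constant solution $p$, which has $\tilde\mu=0$, shows that the limit is $p+O(u^2)$. This constructs $\Gamma$, and (9) also gives uniqueness.

Fix $L$ with $Lv(L)$ in the interior of $\mathcal B$. As $z\to\infty$, the function $W(u/z)/z$ converges to $v(u)$ uniformly on $[0,L]$. Thus $X\in\mathcal B$ on $[L/z,u_1]$, which gives the bound on $|W|$. On $[0,L/z]$ the relevant Lipschitz constant is $O(z)$, so
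$$|W-\tilde W|\le C\big(|W(0)-\tilde W(0)|+z^{-1}\sup|\mu-\tilde\mu|\big).$$
The remaining bounds follow from (9) with $u_0=L/z$. ∎

The two largest values of $|z_k|$ differ only by a relative amount of order $z^{-2}$. First-order asymptotics for $S$ therefore cannot identify the first neuron to explode. Part (c) of the next proposition supplies the needed precision.

**Proposition 2 (Lifetimes).** *In Cases I and II there is $\kappa\in(0,1)$ such that the following hold uniformly over $z$-orbits, for large $z$.*

*(a) $|W|$ blows up, and $z^{2\nu}S\to\tau_*$ as $z\to\infty$.*

*(b) Whenever $|\Theta|\ge Cz$, we have $S-s\asymp|\Theta|^{-2}$ and $F(\Theta)\ge c|\Theta|^4$.*

*(c) If $z\le\tilde z\le2z$, then any $z$-orbit and any $\tilde z$-orbit satisfy*
$$|\tilde z^{2\nu}\tilde S-z^{2\nu}S|\le Cz^{-\kappa}h,\qquad h=\frac{\tilde z-z}{z}+z^{-2}.$$

*Proof.* Put $\hat s=z^{2\nu}s$ and $a=A/z$. We first work on the interval where $\hat s\le\tau_*+1$, on which $\mu=\lambda_0+O(z^{-2\nu})$. To apply Lemmas 2 and 3, we extend $\mu$ by $\lambda_0$ beyond this interval. The estimates will show that $A\ge cz$ and $\hat s\le\tau_*+o(1)$, so the interval is in fact the whole orbit.

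*Case I.* Rescale $u$ and put $w(u)=W(u/z)/z$. In the new variable,
$$w_u=z^{-2}\mu+\nabla\varphi(w),\quad b_u=\tfrac43\Lambda(s)\cdot w+\xi_2/z,\quad a^2=\tfrac13(2+|w|^2)+z^{-2}b,\quad\hat s_u=1/a.$$
Lemma 2 applies with reference solution $v$ and $\mu_0=0$. It gives $[w]\asymp(\tau-u)^{-1}$, and so $|b|\le C(1+\log[w])$. Consequently
$$a^2=(1+o(1))\,\tfrac13(2+|w|^2)$$
uniformly. Matching with $v$ proves $\hat s\le\tau_1+o(1)$ and (a). Part (b) follows from $S-s=z^{-2}\int_u^\tau du/a\asymp z^{-2}[w]^{-2}$ and Lemma 2.

For two orbits, the forcings are $z^{-2}\lambda_0+O(z^{-4})$ and $\tilde z^{-2}\lambda_0+O(z^{-4})$. So Lemma 2 holds with $\delta\le Cz^{-2}h$. Integrating the equation for $b$ along the matching gives
$$|z^{-2}b-\tilde z^{-2}\tilde b|\le Cz^{-2}h(1+\log[w]).$$
Thus $\tilde a/a$ and $d\tilde u/du$ are both $1+O(z^{-2}h)$, which proves (c).

*Case II.* We keep the original variable $u$, so again $\hat s_u=1/a$. Apply Lemma 3 on $[0,u_1]$, and then Lemma 2 with reference solution $\Gamma$. The blow-up time $\tau$ tends to $\tau_2$, and $|b|\le C\log(z[W])$. Hence
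$$a^2=(1+o(1))\Big(\frac23+\frac{|W|^2}{3z^2}\Big)$$
uniformly. This gives $\hat s\le\tau_*+o(1)$. Moreover, $|W|\le\sqrt z$ outside a set of $u$ whose measure tends to zero, which proves (a).

If $|\Theta|\ge Cz$ with $C$ large, then $u>u_1$, and $A\asymp[W]\asymp(\tau-u)^{-1}$ from that point on. This proves (b).

For (c), match the orbits at equal $u$ on $[0,u_1]$, and by Lemma 2 afterwards. Let $\Delta$ be the supremum of the difference between their values of $\hat s$ at matched points, and put
$$\delta=z^{-\kappa}h+\Delta/z.$$
Then $|s-\tilde s|\le C(h+\Delta)/z$, so $|\mu-\tilde\mu|\le C\delta$. Lemmas 3 and 2 give
$$|W-\tilde W|\le Chz(1+zu)^{-1-\kappa}+C\delta\qquad(u\le u_1),$$
$$|W-\tilde W|\le C\delta[W],\qquad d\tilde u/du=1+O(\delta)\qquad(u>u_1).$$
Integrating the equation for $b$ gives $|b-\tilde b|\le C(h+\delta)\log(z[W])$. Substitution into $a^2=\frac23+\frac{|W|^2}{3z^2}+\frac b{z^2}$ now yields
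$$\Big|\frac1a-\frac1{\tilde a}\Big|\le C\Big(h\chi+\delta+(h+\delta)\frac{\log(z[W])}{z^2}\Big),\qquad
\chi=\begin{cases}(1+zu)^{-2},&u\le u_1,\\ \min\{1,[W]^2/z^2\},&u>u_1.\end{cases}$$
Since $[W]\asymp(\tau-u)^{-1}$ after $u_1$, we have $\int\chi\,du\le C/z$ and $\int\log(z[W])\,du\le C\log z$. Therefore
$$\Delta\le C\delta=Cz^{-\kappa}h+C\Delta/z.$$
The last term is absorbed for large $z$, and (c) follows. ∎

### 5.5 Proof of Theorem 3

**Step 1: one neuron reaches size $M$ first.** Assume Case I or II. Label the neurons so that $|z_1|$ is the largest, and let $S_k$ be the lifetime of the orbit defined by neuron $k$. Define $\zeta$ by $\mathbb P(|N(0,1)|>\zeta)=1/m$, so that $\zeta^2\sim2\log m$. By Lemma 4, with high probability $|z_1|\sim\zeta$ and
$$|z_1|-|z_k|\ge\zeta^{-1-\kappa/2}\qquad(k\ne1).$$

If $k\ne1$ and $|z_k|\ge|z_1|/2$, put $g=|z_1/z_k|-1\ge c\zeta^{-2-\kappa/2}$. Proposition 2(c) gives
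$$S_k/S_1=(1+g)^{2\nu}(1+o(g))\ge1+g/2.$$
If $(\log m)^{1/8}<|z_k|<|z_1|/2$, then Proposition 2(a) gives $S_k\ge\frac32S_1$. In both cases $S_k-S_1\ge\zeta^{-5}$. Note also that $S_1=o(s_*)$. By Proposition 2(b), and by (5) for the remaining neurons,
$$|\Theta_k(s)|\le C(\log m)^{5/4}\qquad(k\ne1,\ \ s\le\min\{\bar s,S_1\}).\tag{10}$$

The orbit of neuron 1 blows up at $S_1$, so $\bar s<S_1$. Proposition 1 and (10) force $|\Theta_1(\bar s)|=M$. By Proposition 2(b), for some constant $c_0>0$,
$$S_1-\bar s\le CM^{-2},\qquad F(\theta_1(\bar t))\ge c_0|\theta_1(\bar t)|^4.\tag{11}$$

**Step 2: this neuron lowers the loss.** Put $\Phi=F(\theta_1)/|\theta_1|^4$. Fix a large $C_1$ and then a small $\eta>0$. Follow the flow from $\bar t$ as long as
$$|\theta_1|\le\eta,\qquad\Phi\ge c_0/2,\qquad|\ell|\le C_1(m^{-1}+|\theta_1|^4),\qquad|\theta_k-\theta_k(\bar t)|\le\tfrac1{10}|\theta_k(\bar t)|\ \ (k\ne1).\tag{12}$$
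At time $\bar t$ we have $\sum_{k\ne1}a_k^2=1+o(1)$ and $\sum_k|\theta_k|^2=2+o(1)$. Hence (12) implies $G\succeq\frac12I$ and $Q\le C/m+|\theta_1|^4$.

As long as $|\theta_1|\ge M/(2\sqrt m)$, we have $q=|\theta_1|$ by (10), and Lemma 1(b) gives
$$\dot\theta_1=\nabla F(\theta_1)+O(\vartheta q^3),\qquad\vartheta=\frac1{mq^2}+q.$$
Since $\theta_1\cdot\nabla F=4F$, it follows that $\dot q\ge c_0q^3$. Thus $q$ increases, and this stage lasts at most $Cm/M^2$. We check that the last three conditions in (12) cannot fail.

- We have $\frac d{dt}|\ell|\le-\frac12|\ell|+C(m^{-1}+q^4)$, with $C$ independent of $C_1$. As $q$ increases, the condition on $\ell$ stays strict when $C_1$ is large.
- By homogeneity, $\nabla\Phi\cdot\nabla F=q^4|\nabla\Phi|^2\ge0$ and $|\nabla\Phi|\le C/q$. Thus $\dot\Phi\ge-C\vartheta q^2$, and
$$\Phi\ge c_0-C\int\vartheta\,\frac{dq}q\ge c_0-C(M^{-2}+\eta).$$
- For $k\ne1$, the relative change of $\theta_k$ is controlled by
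$$\int(|\ell|+|\theta_k|^2)\,dt\le C\big(\eta^2+M^{-2}(\log m)^{5/2}\big),$$
which is small.

So $q$ reaches $\eta$. At that time, Lemma 1(b) gives
$$R\le R_*-\tfrac12c_0\eta^4+C(\eta^5+m^{-1})\le R_*-\varepsilon_0,\qquad\varepsilon_0=\tfrac14c_0\eta^4.$$
The loss is nonincreasing and $R(\theta(\bar t))\ge R_*-C/m$. Hence, for $\varepsilon\le\varepsilon_0$,
$$\bar t<T_{\rm sp}\le\bar t+Cm/M^2.\tag{13}$$
At time $T_{\rm sp}$, Lemma 1(a) gives $Q\ge c\varepsilon$, and so $|\theta_1|\ge c\varepsilon^{1/4}$. Together with (4), (10) and (12), this proves (ii).

**Step 3: the limit law.** By (11) and (13),
$$T_{\rm sp}=mS_1+O\big(m(\log m)^{-4}\big).$$
Let $S^\circ$ be the lifetime of the $\zeta$-orbit in which all errors vanish, and set $t_m=mS^\circ$. This time is deterministic, and Proposition 2(a) gives its asymptotics. By Lemma 4, $\mathcal G_m=\zeta(|z_1|-\zeta)$ converges in law to the standard Gumbel distribution. Proposition 2(c) now yields
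$$\frac{S_1}{S^\circ}=\Big(\frac\zeta{|z_1|}\Big)^{2\nu}\big(1+O_{\mathbb P}(\zeta^{-2-\kappa})\big)=1-\frac{\nu\,\mathcal G_m}{\log m}+o_{\mathbb P}\Big(\frac1{\log m}\Big).$$
This proves (i).

**Step 4: the lower bounds.** Assume Case III, and work on $s\le\min\{\bar s,s_0\}$ for a small constant $s_0\le1$. We use (7) directly, with $\lambda$ in place of $\Lambda$. Then $|\mu-\lambda_0|\le C(s_0+m^{-\gamma})$, and $|b_u|\le C(1+|W|)$ with a constant independent of $C_0$.

A small ball around the limit of $\Gamma$ is forward invariant for all forcings close enough to $\lambda_0$. By Lemma 3 and continuous dependence, there are $z_0$ and $C_2$, depending only on $\varphi$ and $\beta$, such that every neuron with $z=|z_k|\ge z_0$ satisfies
$$|W(u)|\le C_2\Big(1+\frac z{1+zu}\Big).\tag{14}$$
Hence $|b|\le C(\log z+u)$.

Take $C_3$ large in terms of $C_2$. While $z/2\le A\le C_3z$, we have $u\le C_3zs$, and so
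$$A^2=\tfrac13(2z^2+|W|^2)+O(z).$$
After increasing $z_0$, this keeps $A$ strictly inside $[z/2,C_3z]$. Neurons with $|z_k|<z_0$ are covered by (5).

Thus $|\Theta_k|\le C_4(1+|z_k|)$ for all $k$, where $C_4$ is independent of $C_0$. Choose $C_0$ large in terms of $C_4$, and then choose $s_0$ small. None of the conditions (2) can fail, so $\bar s>s_0$, and (4) gives the claim in Case III.

If we only know that $\varphi(\omega)<0$, Lemma 3 still gives (14) for $u\le u_1$. The same argument then applies for $s\le u_1/(C_3\max_k|z_k|)$. Hence $\bar s\ge c/\sqrt{\log m}$, which completes the proof of (iii). ∎

### 5.6 Examples

**One input dimension.** If $\varphi(\beta)>0$, we are in Case I. Evaluating $\tau_1$ gives
$$T_{\rm sp}=(1+o_{\mathbb P}(1))\,\frac{3-\sqrt3}{12\,\varphi(\beta)}\,\frac m{\log m}.$$
In particular, the order in Theorem 2 cannot be improved.

**Additive targets.** Let the coordinates of $x$ be independent and centered, and let $f=\sum_if_i(x_i)$ with each $f_i$ centered. Then
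$$\varphi(w)=\sum_ic_iw_i^3,\qquad c_i=\tfrac16\sigma'''(0)\,\mathbb E[(f_i-\beta_ix_i)x_i^3].$$
Suppose all $c_i\beta_i\ne0$, and reflect coordinates so that $\beta_i>0$. Put
$$k_i=|c_i|\beta_i,\qquad\bar k=\sum_i\beta_i^2k_i,\qquad D=\max_ik_i(\bar k-3k_i).$$

**Corollary 1.** *Let $\sigma\in C^4$.*

1. *If $\max_ic_i\beta_i$ is positive and attained once, Case I holds.*
2. *If all $c_i<0$, and the maximum $D$ is positive and attained once, Case II holds and*
$$T_{\rm sp}=(1+o_{\mathbb P}(1))\,\frac{\pi m}{2\sqrt{3D\log m}}.$$
3. *If all $c_i<0$ and $D<0$, Case III holds.*

*Proof.* We have $v_i=\beta_i/(1-3c_i\beta_iu)$. In the first case, $v$ blows up along a coordinate vector $e_i$ with $c_i>0$, which is a peak.

If all $c_i<0$, then $uv\to p$ with $p_i=1/(3|c_i|)$. Since $\nabla^2\varphi(p)=-2I$, the direction of $p$ is a peak. Equation (6) decouples into
$$(\Gamma_i)_u=\lambda_{0,i}-3|c_i|\Gamma_i^2,\qquad\lambda_{0,i}=3\beta_i(3k_i-\bar k).$$
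If $\lambda_{0,i}>0$, then $\Gamma_i$ is a hyperbolic cotangent and converges to a stable equilibrium. If $\lambda_{0,i}=0$, then $\Gamma_i=p_i/u$. If $\lambda_{0,i}<0$, then $\Gamma_i$ is a cotangent and tends to $-\infty$ at
$$u=\frac{\pi}{3\sqrt{k_i(\bar k-3k_i)}}.$$
The vector $-e_i$ is a peak with $\varphi(-e_i)>0$. The last two assertions follow. ∎

For $\sigma=\tanh$ and $x$ uniform on $[-\sqrt3,\sqrt3]^d$, every choice of $\beta$ and $(c_i)$ is realized by cubic polynomials $f_i$. Take $d=2$, $\beta_1=\beta_2$ and $c_2\le c_1<0$. Then Case II holds when $|c_2|>5|c_1|$, and Case III holds when $|c_2|<5|c_1|$.

## 6 Summary

The secondary plateau lasts at least $cm/\log m$ for every target. Under a generic nondegeneracy condition, it either ends at an explicit multiple of $m/\log m$ or lasts at least $cm/\sqrt{\log m}$. Case II attains the second scale, and in Case III the plateau lasts at least $cm$. In Cases I and II, one neuron causes the departure, and the exit time inherits the extreme-value law of the initialization.

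Three questions remain open here. We prove no upper bound in Case III. When $\varphi(\omega)<0$, we show that Cases II and III are exhaustive up to a null set only for additive targets. We also do not follow the flow beyond the loss level $R_*-\varepsilon_0$.

## Appendix A. Derivation of the Expanded Dynamics

*Proof of Lemma 1.* Put $\psi(t)=\sigma(t)-t$ and $N=\sum_ka_k\psi(w_k\cdot x)$. Let $N_\perp$ be the component of $N$ orthogonal in $L^2(\rho)$ to the linear functions. Then $\|N_\perp\|_{L^2}\le CQ$ and
$$f-f_\theta=\ell\cdot x+r-N_\perp.$$
By orthogonality,
$$R=R_*+\tfrac12|\ell|^2-\mathbb E[rN]+\tfrac12\|N_\perp\|_{L^2}^2.$$
The flow is $\dot a_k=U(w_k)$, $\dot w_k=a_k\nabla U(w_k)$, where
$$U(w)=\mathbb E[(f-f_\theta)\sigma(w\cdot x)]=\ell\cdot w+\mathbb E[(r+\ell\cdot x-N_\perp)\psi(w\cdot x)].$$

On bounded intervals, $\psi(t)=O(|t|^3)$ and $\psi'(t)=O(t^2)$. If $\sigma\in C^4$, then also $\psi(t)=\frac16\sigma'''(0)t^3+O(t^4)$ and $\psi'(t)=\frac12\sigma'''(0)t^2+O(|t|^3)$. These bounds give the formulas for $\dot\theta_k$ and $R$.

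Finally, $\ell=\beta-\sum_ka_kh(w_k)$, where $h(w)=\mathbb E[\sigma(w\cdot x)x]$ satisfies $h(w)=w+O(|w|^3)$ and $Dh(w)=I+O(|w|^2)$. Substituting the equations for $\dot\theta_k$ into
$$\dot\ell=-\sum_k\big(\dot a_kh(w_k)+a_kDh(w_k)\dot w_k\big)$$
gives both formulas for $\dot\ell$. ∎

## Appendix B. Estimates on the Initialization

**Lemma 4.** *With high probability:*

- *$\max_k|g_k|\le C\sqrt{\log m}$ and $\langle|g|^6\rangle\le C$;*
- *$|\langle z^j\rangle-\mathbb E\,N(0,1)^j|\le m^{-1/3}$ for all $j\le100$;*
- *the fraction of indices with $|z_k|>(\log m)^{1/8}$ is at most $\exp(-\frac14(\log m)^{1/4})$.*

*Moreover, $\zeta(\max_k|z_k|-\zeta)$ converges in law to the standard Gumbel distribution. The gap between the two largest values of $|z_k|$, multiplied by $\zeta$, converges in law to an almost surely positive variable.*

*Proof.* The three items follow from the Gaussian tail bound, together with a union bound, Chebyshev's inequality and Markov's inequality.

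The Gaussian tail asymptotics give $m\,\mathbb P(|N(0,1)|>\zeta+x/\zeta)\to e^{-x}$. Hence the points $\zeta(|z_k|-\zeta)$ converge to a Poisson process with intensity $e^{-x}dx$; see [12]. The last two claims concern the top two points of this process. ∎

## References

[1] Z.-A. Chen, T. Luo, G. Wang. On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages. arXiv:2410.20119.

[2] Z. Chen, Y. Li, T. Luo, Z. Zhou, Z.-Q. J. Xu. Phase diagram of initial condensation for two-layer neural networks. 2023.

[3] A. M. Saxe, J. L. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. arXiv:1312.6120.

[4] D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.

[5] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.

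[6] A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin, arXiv:2502.15952; Learning neural networks by neuron pursuit, arXiv:2509.12154.

[7] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. 2025.

[8] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[9] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.

[10] C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.

[11] Y. Wang, J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

[12] M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.
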